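# Sharp convergence bounds for global least squares approximation of holomorphic functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximation of a function of $M$ variables in a nonlinear model class from point values. For tensor networks, the usual guarantees need exponentially many samples, converge at the Monte Carlo rate, or assume incoherence and a good initial guess. We remove these restrictions for holomorphic functions. If the model class has pseudo-dimension $D$ and best approximation error $\eta$, then regularised least squares with $O(D)$ uniformly random points has error $O(\eta^{c/\log(2+\min\{M,\log(1/\eta)\})})$. The model class is otherwise arbitrary. We also determine how the exponent improves with oversampling, and prove a matching lower bound for all adaptive algorithms that use exact function values. For tree tensor networks, the same exponent is attained in polynomial time.

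***Key words.*** least squares approximation · sample complexity · tensor networks · holomorphic functions · propagation of smallness

***AMS subject classifications.*** 15A69 · 41A17 · 41A63 · 62J02 · 65Y20

## 1 Introduction

Suppose that a function $u$ of many variables is close to a nonlinear model class $\mathcal M$ and can be evaluated at $n$ points. One would like to reconstruct $u$ accurately with $n$ comparable to the number of parameters of $\mathcal M$. For linear spaces, weighted least squares achieves this up to a logarithm [CM17]. The proof uses a restricted isometry property (RIP), whose extension to nonlinear classes is governed by the *variation function* [EST22].

Trunschke [Tru22] showed that tensor networks have the same variation function as the full tensor space, so that this approach requires exponentially many samples. He obtained better bounds near the best approximation, given an incoherent tangent space, positive reach and a good initial guess. Since these conditions can rarely be guaranteed, he asked for methods that stay in a well-behaved part of the model class by themselves.

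Other results leave the same gap. The guarantees for Riemannian and natural gradient methods in [BZ21, GNT24] are local or conditional. Statistical learning theory gives global bounds, but with a Monte Carlo term of order $n^{-1/2}$ [MN22]. Identifiability results give no global stability [BGMV21]. The optimal rates for holomorphic functions in [ADM23] are those of sparse polynomials and require variables of decaying importance. Some assumption on $u$ is unavoidable, as lower bounds for rank-one functions [NR16] and neural networks [GLT25] show.

We prove that holomorphy is sufficient. Our bounds are stated in terms of the exponent

$$
\theta(\eta,s):=\frac{1}{\log\Big(2+\dfrac{\min\{M,\log(1/\eta)\}}{\log s}\Big)},\qquad 0<\eta<1,\quad s\ge2, \tag{1}
$$

where $M$ is the number of variables, $\eta$ bounds the best approximation error and $s$ is an oversampling factor.

- Theorem 5 shows that regularised least squares has error $O(\eta^{c\theta(\eta,s)})$ with $O(Ds\log s)$ uniformly random points, for every model class of pseudo-dimension $D$. The constants do not depend on $M$. Hence, if accuracy $\varepsilon$ can be *represented* with complexity polynomial in $M$ and $\log(1/\varepsilon)$, it can also be *learned* from polynomially many random samples.
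- Theorem 10 shows that no algorithm using $n$ exact, adaptively chosen values can guarantee an error below $\eta^{C\theta(\eta,n)}$, unless $n$ is exponential in $\min\{M,\log(1/\eta)\}$. Thus (1) is the correct exponent up to a constant factor, and quasi-optimality is impossible in this range.
- Theorem 15 attains the same exponent for tree tensor networks in polynomial time, using only point evaluations. The algorithm is essentially that of [Nou19, HNP21]. Its previous analysis [HNP21, Theorem 3.3] assumes that the empirical principal subspaces are quasi-optimal, and its constant grows exponentially with the depth of the tree. We remove both the assumption and the exponential growth.

The upper bounds involve no incoherence, reach, singular value gap or initial guess. Ranks may be overestimated.

The proofs replace the RIP by two weaker statements. A random sample forces the error to be small on most of the domain, as in the small-ball method [Men15]. Holomorphy then propagates this smallness to the rest. For the second step we use ideas of Brudnyi and Ganzburg [BG73] and of Nazarov, Sodin and Volberg [NSV03].

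**Setting.** Let $Y\subset\mathbb R^M$ be a convex body with uniform probability measure $\rho$. The norm $\|\cdot\|$ and the distance $\operatorname{dist}$ are those of $L^2(Y,\rho)$. Fix $\delta\in(0,1]$ and let $\Omega_\delta\subset\mathbb C$ be the open $\delta$-neighbourhood of $[0,1]$.

**Definition 1.** For a Euclidean space $E$, let $\mathcal H_\delta(Y;E)$ consist of the continuous $f:Y\to E$ with the following property. For all $x,x'\in Y$, the map $t\mapsto f(x+t(x'-x))$ extends holomorphically from $[0,1]$ to $\Omega_\delta$, with values in the closed unit ball of the complexification of $E$. We write $\mathcal H_\delta:=\mathcal H_\delta(Y;\mathbb R)$.

On the cube $[-1,1]^M$, it suffices that $f$ is holomorphic and bounded by $1$ when each variable ranges over the complex $2\delta$-neighbourhood of $[-1,1]$. By the Lax–Milgram lemma, bounded linear functionals of the solution of a uniformly elliptic equation with affine parameters belong to a multiple of $\mathcal H_\delta$, with $\delta$ independent of $M$.

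Given independent points $y^1,\dots,y^n\sim\rho$, put $\|v\|_{\boldsymbol y}^2:=\frac1n\sum_i|v(y^i)|^2$. For a non-empty set $\mathcal R\subseteq\mathcal H_\delta$, we minimise

$$
J(v):=\|u-v\|_{\boldsymbol y}+\operatorname{dist}(v,\mathcal R)\qquad\text{over } v\in\mathcal M. \tag{2}
$$

The elements of $\mathcal M\subseteq L^2(Y,\rho)$ need not be holomorphic or bounded. All functions are defined pointwise, and we make the usual measurability assumptions on model classes and estimators.

**Structure.** Section 2 bounds the error of (2) and gives examples. Section 3 proves the matching lower bound. Section 4 analyses the polynomial-time algorithm, and Section 5 discusses what remains open. Two technical proofs are deferred to the appendices.

**Notation.** The letter $C$ denotes absolute constants that may change between occurrences. We write $[f]_T:=\min\{|f|,T\}$ and note that $[f+g]_T\le[f]_T+|g|$.

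**Definition 2.** The *pseudo-dimension* of $\mathcal M$ is the largest $D$ for which there are points $y^i$ and thresholds $t_i$ such that $(\mathbb 1\{v(y^i)>t_i\})_{i=1}^D$ takes all $2^D$ values as $v$ ranges over $\mathcal M$.

Subtracting a fixed function or composing with a monotone function does not increase the pseudo-dimension. For a subset of a linear space, it is at most the dimension of that space [AB99, Chapter 11]. For ReLU networks with $W$ weights and $L$ layers, it is $O(WL\log W)$ [BHLM19]. For a class that depends polynomially on $W$ parameters with degree $k$, it is $O(W\log(2k))$ [AB99, Chapter 8]. This covers tensor networks of any topology (see also [KR21]).

Whenever tensor networks appear, $Y=[-1,1]^M$. The *$\alpha$-rank* of a function is its rank as a bivariate function of $y_\alpha\in Y_\alpha:=[-1,1]^\alpha$ and $y_{\alpha^c}$. Fix a binary dimension tree with root $\{1,\dots,M\}$ and singleton leaves, and call its remaining nodes *interior*. The class $\mathcal M_{r,q}$ consists of the polynomials of degree less than $q$ in each variable whose $\alpha$-rank is at most $r$ at every interior node $\alpha$. Tensor trains correspond to a linear tree. The pseudo-dimension of $\mathcal M_{r,q}$ is $O(M\max\{r,q\}^3\log(2M))$.

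## 2 Bounds for holomorphic functions

We recall a one-sided consequence of the relative deviation bound of Li, Long and Srinivasan.

**Theorem 3** ([LLS01])**.** *Let $\mathcal G$ be a class of $[0,1]$-valued functions of pseudo-dimension at most $D\ge1$, and let $\nu,p\in(0,\frac12]$. If $n\ge C\nu^{-1}(D\log\frac1\nu+\log\frac1p)$, then with probability at least $1-p$,*

$$
\int g\,\mathrm d\rho\le\frac2n\sum_{i=1}^ng(y^i)+\nu\qquad\text{for all }g\in\mathcal G .
$$

This controls truncated norms on any model class, whatever its variation function. The next proposition removes the truncation for holomorphic functions. It is proved in Appendix A.

**Proposition 4.** *There is $c_\delta\in(0,\frac1{16}]$, depending only on $\delta$, with the following property. Let $\eta\in(0,1)$, $s\ge2$ and $K\ge1$. If $f\in\mathcal H_\delta(Y;E)$ satisfies*

$$
\big\|[f]_{\sqrt\eta}\big\|\le K\eta^{3/4}+\sqrt{\eta/(4s)}, \tag{3}
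$$

*then*

$$
\|f\|\le2K\eta^{c_\delta\theta(\eta,s)}\qquad\text{and}\qquad\sup_Y|f|\le2K\eta^{c_\delta/\log(2+M)} .
$$

Both exponents are smaller than $\frac18$, which we use to absorb higher powers of $\eta$. We can now state the main result.

**Theorem 5.** *Let $\mathcal M$ have pseudo-dimension at most $D\ge1$, let $\mathcal R\subseteq\mathcal H_\delta$, and suppose that*

$$
\max\{\operatorname{dist}(u,\mathcal M),\operatorname{dist}(u,\mathcal R)\}<\eta<1 .
$$

*Let $s\ge2$, $p\in(0,\frac12]$ and $n\ge Cs(D\log s+\log\frac1p)$. With probability at least $1-p-\sqrt\eta$, every $\hat v\in\mathcal M$ with $J(\hat v)\le\inf_{\mathcal M}J+\eta$ satisfies*

$$
\|u-\hat v\|\le40\,\eta^{c_\delta\theta(\eta,s)} .
$$

*If $u\in\mathcal R$, then on the same event every $g\in\mathcal R$ with $\|\hat v-g\|\le\operatorname{dist}(\hat v,\mathcal R)+\eta$ satisfies*

$$
\sup_Y|u-g|\le32\,\eta^{c_\delta/\log(2+M)} .
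$$

*Proof.* Choose $v^*\in\mathcal M$ and $g^*\in\mathcal R$ within distance $\eta$ of $u$, with $g^*=u$ if $u\in\mathcal R$. By Markov's inequality, $\|u-v^*\|_{\boldsymbol y}\le\eta^{3/4}$ with probability at least $1-\sqrt\eta$. In that case

$$
J(\hat v)\le J(v^*)+\eta\le\eta^{3/4}+3\eta\le4\eta^{3/4}. \tag{4}
$$

Put $T:=\sqrt\eta$. The two classes $\{T^{-2}[(v-u)_\pm]_T^2:v\in\mathcal M\}$ have pseudo-dimension at most $D$. Apply Theorem 3 to each of them, with $\nu=1/(8s)$ and failure probability $p/2$, and add the results. With probability at least $1-p$,

$$
\|[v-u]_T\|\le\sqrt2\,\|v-u\|_{\boldsymbol y}+\sqrt{\eta/(4s)}\qquad\text{for all }v\in\mathcal M. \tag{5}
$$

Assume (4) and (5), and let $g\in\mathcal R$ satisfy $\|\hat v-g\|\le\operatorname{dist}(\hat v,\mathcal R)+\eta$. Then $f:=\frac12(g-g^*)$ lies in $\mathcal H_\delta$, and

$$
\|[f]_T\|\le\|g-\hat v\|+\|[\hat v-u]_T\|+\|u-g^*\|\le\sqrt2\,J(\hat v)+2\eta+\sqrt{\eta/(4s)} .
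$$

Thus (3) holds with $K=8$. Proposition 4 gives the uniform bound, as well as

$$
\|u-\hat v\|\le\|u-g^*\|+2\|f\|+\|g-\hat v\|\le\eta+32\,\eta^{c_\delta\theta(\eta,s)}+5\eta^{3/4}.\qquad\square
$$

An exact minimiser of (2) requires no knowledge of $\eta$. Since $u$ only has to be close to $\mathcal R$, the theorem also covers evaluations of a holomorphic function that are perturbed by a fixed function of small $L^2$-norm.

**Corollary 6.** *There is $A=A(\delta)\ge1$ with the following property. Let $u\in B\mathcal R$ and $0<\varepsilon\le B$, and put*

$$
L:=\log(40B/\varepsilon),\qquad\Lambda:=AL\log(2+\min\{M,L\}) .
$$

*If $\operatorname{dist}(u,\mathcal M)<Be^{-\Lambda}$ and $n\ge C(D+\log\frac1p)$, then any minimiser of (2), with $B\mathcal R$ in place of $\mathcal R$, has error at most $\varepsilon$ with probability at least $1-p-e^{-\Lambda/2}$.*

*Proof.* Let $\ell:=2+\min\{M,L\}\ge3$. Then $\min\{M,\Lambda\}\le A\ell^2$, so that $1/\theta(e^{-\Lambda},2)\le(2+\log(4A))\log\ell$. Choose $A$ with $c_\delta A\ge2+\log(4A)$, and apply Theorem 5 to $u/B$ and $\mathcal M/B$ with $\eta=e^{-\Lambda}$ and $s=2$. $\square$

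To obtain $L$ correct digits, the model class therefore has to represent $O(L\log L)$ digits, in any dimension. The bound $B$ enters only through its logarithm and may grow exponentially with $M$.

**Remark 7.** This freedom allows a computable penalty on the cube. Let $g_\nu$ denote the coefficients of $g$ in the orthonormal Legendre basis. For $\kappa>1$, put $S:=\sum_{l\ge0}(2l+1)\kappa^{-l}$ and

$$
\mathcal R:=\Big\{g:\ \sum\nolimits_\nu\kappa^{2|\nu|}g_\nu^2\le S^{-M}\Big\}.
$$

The univariate basis polynomial of degree $l$ is bounded by $\sqrt{2l+1}\,\kappa^{l/2}$ on the Bernstein ellipse with parameter $\sqrt\kappa$. By the Cauchy–Schwarz inequality, $\mathcal R\subseteq\mathcal H_\delta$ for some $\delta=\delta(\kappa)$. The penalty $\operatorname{dist}(v,B\mathcal R)$ depends only on the sums $\sum_{|\nu|=k}v_\nu^2$. These are the coefficients of the polynomial $t\mapsto\sum_\nu t^{|\nu|}v_\nu^2$, which can be evaluated for a tree network by a single contraction.

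We close the section with two examples.

**Example 8** (A coherent target)**.** The function $u(y)=\exp(y_1+\dots+y_M)$ is used in the experiments of [Tru22, Figure 1]. It satisfies $u(1,\dots,1)^2/\|u\|^2>4^M$. Since a tangent space of the rank-one cone contains its base point, even the local variation function at $u$ has an exponentially large supremum.

On the other hand, $\|u\|\ge1$ and $u\in e^{2M}\mathcal H_{1/2}$. The product of the univariate Taylor polynomials of degree less than $q$ has error at most $Me^M/q!$. In Corollary 6 we have $L=2M+\log(40/\varepsilon)$, and $q=O(L)$ suffices. Rank-one polynomials have $Mq$ parameters, so $O(M(M+\log\frac1\varepsilon)\log(2M))$ uniform samples give relative error $\varepsilon$.

**Example 9** (Approximately low rank)**.** For $u\in\mathcal H_\delta$ on the cube, only the ranks need to be estimated. Indeed, Bernstein's theorem applies on every coordinate line. The orthogonal projection onto polynomials of degree less than $q$ in each variable therefore has error $O(M\kappa^{-q})$, with $\kappa=\kappa(\delta)>1$. This projection increases no $\alpha$-rank.

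Consider $u(y)=\varphi(\sum_jg_j(y_j))$ with unknown real analytic $\varphi,g_1,\dots,g_M$. Assume that $\varphi$ is holomorphic and bounded by $1$ on the disc of radius $2$. Assume also that the $g_j$ are holomorphic on the $2\delta$-neighbourhood of $[-1,1]$, with $\sum_j\sup|g_j|\le1$ there. Then $u\in\mathcal H_\delta$. Truncating the Taylor series of $\varphi$ after $r$ terms gives error at most $2^{1-r}$ and $\alpha$-ranks at most $r$. Thus $r,q=O(\Lambda+\log M)$ suffice, and Corollary 6 requires $M\operatorname{polylog}(M/\varepsilon)$ samples.

## 3 Worst case lower bounds

One might suspect that the exponent (1) is caused by random sampling, or by the tolerance of Theorem 5 to perturbations. Exact values of a holomorphic function at nearby points reveal its derivatives, and this could be more informative. We show that it does not improve the order of the exponent.

We hide a ridge function in a small Gaussian polynomial, as in the spiked tensor model [RM14]. Orthogonalised queries and a truncated likelihood were used for matrices in [SER18]. The additional ingredient here is that every linear combination of $n$ point evaluations has tensor train ranks at most $n$, however ill-conditioned the points are.

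**Theorem 10.** *There is an absolute constant $c_1>0$ with the following property. Let $Y=[-1,1]^M$, $\eta=e^{-\Lambda}$ and $2\le n\le\exp(c_1\min\{M,\Lambda\})$. Consider any randomised algorithm that returns $\hat u\in L^2(Y,\rho)$ after at most $n$ adaptively chosen, exact evaluations in $Y$. Then there is a polynomial $u\in\mathcal H_1$ such that*

$$
\mathbb P\big[\|u-\hat u\|\ge\eta^{302\,\theta(\eta,n)}\big]\ge\tfrac13 ,
$$

*although $\sup_Y|u-v|<\eta$ for a polynomial $v$ of degree less than $\Lambda$ whose $\alpha$-ranks are all at most $\Lambda$.*

*Proof.* **Parameters.** Put

$$
b:=\lceil\log_2(20n^3)\rceil\le13\log n,\qquad\Gamma:=\min\{M,\Lambda\}/b .
$$

We choose $c_1$ so small that $\Gamma\ge10^{48}$. Let $m:=\lceil b\sqrt\Gamma\rceil\le M$, and let $k$ be the least multiple of $b$ with $k\ge32\Lambda/\log\Gamma$. Since $\Lambda\ge b\Gamma$, we have

$$
m\le k\le33\Lambda/\log\Gamma\le\Lambda-1 .
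$$

Set $\xi:=\Gamma^{-k/16}$, $a:=\frac123^{-k}$ and $\varepsilon:=\frac18 12^{-k}$. The inequalities $\xi\le1000^{-k}$, $8^k\xi<\Gamma^{-k/32}$ and $4b/m\le\Gamma^{-1/4}$ give

$$
40^k\xi\le\tfrac12,\qquad8^k\xi<\min\{\eta,\varepsilon\},\qquad(4b/m)^{k/2}\le\xi^2. \tag{6}
$$

Moreover, $1/\theta(\eta,n)\le\log(2+13\Gamma)\le2\log\Gamma$. Hence $\varepsilon\ge96^{-k}\ge\eta^{302\,\theta(\eta,n)}$.

**Two random polynomials.** Let $G\in(\mathbb R^m)^{\otimes k}$ have independent standard normal entries, and let $\sigma$ be independent of $G$ and uniform on $\{\pm m^{-1/2}\}^m$. With $x(y):=m^{-1/2}(y_1,\dots,y_m)$, define

$$
u_0(y):=\xi\langle G,x(y)^{\otimes k}\rangle,\qquad v_\sigma(y):=a\langle\sigma,x(y)\rangle^k,\qquad u_\sigma:=u_0+v_\sigma .
$$

By the binomial theorem, all $\alpha$-ranks of $v_\sigma$ are at most $k+1$. On a set of measure $4^{-m}$ we have $\sqrt m\,\sigma_jy_j\ge\frac12$ for all $j\le m$. Therefore $\|v_\sigma\|\ge a2^{-k-m}\ge4\varepsilon$.

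Take a $\frac12$-net of the unit sphere of $\mathbb R^m$ with at most $5^m$ points. Except with probability $2\cdot5^{mk}e^{-8k^2}\le\frac1{100}$, we have $|\langle G,x_1\otimes\dots\otimes x_k\rangle|\le4k$ for all $x_1,\dots,x_k$ in the net. Passing to the whole sphere costs a factor $2$ in each argument. Thus

$$
|\langle G,x_1\otimes\dots\otimes x_k\rangle|\le8^k\qquad\text{for all real unit vectors }x_1,\dots,x_k. \tag{7}
$$

Assume (7). Then $\sup_Y|u_0|<\min\{\eta,\varepsilon\}$ by (6). If $z=y+t(y'-y)$ with $y,y'\in Y$ and $t\in\Omega_1$, then $|z_j|\le3$ and $|\operatorname{Im}z_j|\le2$. Splitting $x(z)$ into real and imaginary parts gives $|u_0(z)|\le5^k8^k\xi\le\frac12$. Also $|v_\sigma(z)|\le3^ka=\frac12$. Hence both $u_0$ and $u_\sigma$ are admissible, with $v=0$ and $v=v_\sigma$ respectively, and

$$
\|u_0\|\le\varepsilon,\qquad\|u_\sigma\|\ge3\varepsilon. \tag{8}
$$

**The observations.** In this step we do not condition on (7). Fix the internal randomness of the algorithm, and assume without loss of generality that it makes exactly $n$ queries $y^1,\dots,y^n$. Apply Gram–Schmidt orthonormalisation to the tensors $x(y^i)^{\otimes k}$ to obtain $\ell_1,\dots,\ell_n$, with $\ell_i:=0$ in case of linear dependence.

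Let $\zeta_i$ be $\xi^{-1}$ times the inner product of $\ell_i$ with the coefficient tensor, which is $\xi G$ or $\xi G+a\sigma^{\otimes k}$. If $\ell_i=0$, let $\zeta_i$ instead be an independent standard normal variable. The first $i$ function values are determined by $\zeta_1,\dots,\zeta_i$. Hence $\ell_i$ is a function of $\zeta_1,\dots,\zeta_{i-1}$, and $\hat u$ is a function of $\zeta$.

For the input $u_0$, the law $\mathbb P_0$ of $\zeta$ is standard normal. For the input $u_\sigma$ with $\sigma$ fixed, denote the law by $\mathbb P_\sigma$. Under $\mathbb P_\sigma$ and conditionally on the past, $\zeta_i$ is normal with variance $1$ and mean

$$
\tau_i:=a\,\xi^{-1}\langle\ell_i,\sigma^{\otimes k}\rangle .
$$

Define $S_\sigma:=\{\zeta:\sum_i\tau_i^2\le a^2\}$. For fixed $\zeta$, apply Lemma 11 below to each $\ell_i$ with $t=20n$. With probability at least $\frac{19}{20}$ over $\sigma$,

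$$
\sum_i\langle\ell_i,\sigma^{\otimes k}\rangle^2\le(20n^3)^{k/b}(b/m)^{k/2}\le(4b/m)^{k/2}\le\xi^2 .
$$

By Fubini's theorem, $\mathbb E_\sigma\mathbb P_0[S_\sigma^c]\le\frac1{20}$.

Let $\mathbb P'_\sigma$ be the law obtained by replacing each mean $\tau_i$ with $\tau_i\mathbb 1\{\sum_{j\le i}\tau_j^2\le a^2\}$. Its density agrees with that of $\mathbb P_\sigma$ on $S_\sigma$. By the chain rule, its Kullback–Leibler divergence from $\mathbb P_0$ is at most $a^2/2$. Pinsker's inequality then gives, for every event $F$,

$$
\mathbb P_\sigma[F]\ge\mathbb P'_\sigma[F\cap S_\sigma]\ge\mathbb P_0[F]-\mathbb P_0[S_\sigma^c]-a/2 .
$$

Taking $F:=\{\|\hat u\|\le2\varepsilon\}$ and using $a\le\frac1{10}$, we obtain

$$
\mathbb P_0[F^c]+\mathbb E_\sigma\mathbb P_\sigma[F]\ge\tfrac9{10}.
$$

**Conclusion.** This inequality persists after averaging over the internal randomness, so one of the two averaged terms is at least $0.45$. For the corresponding random input, (8) shows that with probability at least $0.44$ both (7) holds and the error is at least $\varepsilon$. Some realisation of $(G,\sigma)$ satisfying (7) therefore yields the required $u$. $\square$

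It remains to prove the lemma.

**Lemma 11.** *Let $b$ divide $k$, and let $\ell\in(\mathbb R^m)^{\otimes k}$ be a linear combination of at most $n$ elementary tensors with $\|\ell\|_{\mathrm{Fro}}\le1$. If $\sigma$ is uniform on $\{\pm m^{-1/2}\}^m$, then for all $t>0$,*

$$
\mathbb P\big[\langle\ell,\sigma^{\otimes k}\rangle^2>(tn)^{k/b}(b/m)^{k/2}\big]\le1/t .
$$

*Proof.* Regard $\ell$ as a tensor of order $h:=k/b$ over $(\mathbb R^m)^{\otimes b}$. All its unfoldings have rank at most $n$. It therefore has a left-orthogonal tensor train representation [Ose11] whose cores satisfy $\|A_j\|_{\mathrm{Fro}}^2\le n$. Contracting each core with $\sigma^{\otimes b}$ gives matrices $A_j(\sigma)$ with $\langle\ell,\sigma^{\otimes k}\rangle=A_1(\sigma)\cdots A_h(\sigma)$.

Let $\Sigma$ be the second moment matrix of $\sigma^{\otimes b}$, and let $\sigma'$ be an independent copy of $\sigma$. By Khintchine's inequality,

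$$
\|\Sigma\|_{\mathrm{Fro}}^2=\mathbb E\langle\sigma,\sigma'\rangle^{2b}\le(2b-1)!!\,m^{-b}\le(b/m)^b .
$$

Hence $\mathbb E\|A_j(\sigma)\|^2_{\mathrm{Fro}}\le n(b/m)^{b/2}$ for every $j$. Finally,

$$
\langle\ell,\sigma^{\otimes k}\rangle^2\le\prod_{j=1}^h\|A_j(\sigma)\|_{\mathrm{Fro}}^2\le\Big(\frac1h\sum_{j=1}^h\|A_j(\sigma)\|_{\mathrm{Fro}}^2\Big)^h ,
$$

and the claim follows from Markov's inequality for the average. $\square$

Together, the two theorems determine the optimal number of correct digits up to a constant factor.

**Corollary 12.** *Let $\eta=e^{-\Lambda}$ and $r=\lceil\Lambda\rceil$. Let $e_n$ be the infimum of the errors that an algorithm with $n$ evaluations can guarantee, with probability $\frac34$, for each $u\in\mathcal H_\delta$ with $\operatorname{dist}(u,\mathcal M_{r,r})<\eta$. If $\max\{2,(M\Lambda)^C\}\le n\le\exp(c_1\min\{M,\Lambda\})$, then*

$$
\eta^{302\,\theta(\eta,n)}\le e_n\le40\,\eta^{c_\delta\theta(\eta,n)/2} .
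$$

*The upper bound is attained by (2) with independent uniform points.*

*Proof.* The lower bound is Theorem 10, since $\mathcal H_1\subseteq\mathcal H_\delta$. For the upper bound, use Theorem 5 with $\mathcal R=\mathcal H_\delta$, $p=\frac18$ and $s=n^{1/4}$. The assumption on $n$ ensures $s\ge2$, $\sqrt\eta\le\frac18$ and the required sample size, because $D=O(M\Lambda^3\log M)$. Since $2+4x\le(2+x)^2$, we have $\theta(\eta,s)\ge\frac12\theta(\eta,n)$. $\square$

**Remark 13.** Holomorphy cannot be replaced by infinite smoothness. If $\varphi$ is a smooth bump supported in $(0,1)$, the $2^M$ rank-one functions $\prod_j\varphi(\pm y_j)$ have disjoint supports. Distinguishing them from zero takes on the order of $2^M$ evaluations (cf. [NR16]).

## 4 Tree tensor networks in polynomial time

Problem (2) is not convex, and Theorem 5 does not say how to solve it. If we may choose the evaluation points, the same exponent can be reached by linear algebra. We use the leaves-to-root algorithm of [Nou19, HNP21], with a bounded weight function and explicit sample sizes.

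**Algorithm.** The input consists of the tree, with $M\ge2$, and integers $r,q,N$. For each leaf $\{j\}$, let $U_{\{j\}}$ be the space of polynomials in $y_j$ of degree less than $q$. Visit the other nodes $\alpha$ from the leaves to the root. If $\alpha$ has children $\beta$ and $\gamma$, proceed as follows.

1. Put $V:=U_\beta\otimes U_\gamma$ and $d:=\dim V$. Let $\mathfrak K_V:=\sum_kb_k^2$ for an orthonormal basis $(b_k)$ of $V$, and put $w:=2/(1+\mathfrak K_V/d)$.
2. Draw $m:=\lceil16d(M+\log(2d))\rceil$ independent points $x^i\in Y_\alpha$ with density $w^{-1}$ relative to the uniform probability measure. Redraw the sample until $\frac1m\sum_iw(x^i)v(x^i)^2\ge\frac12\|v\|^2$ for all $v\in V$. Let $Q$ be the associated weighted least squares projection onto $V$.
3. If $\alpha$ is the root, return $\hat u:=Qu$.
4. Otherwise, draw $N$ independent uniform points $z^l\in Y_{\alpha^c}$. By a singular value decomposition, choose $U_\alpha\subseteq V$ of dimension $\min\{r,d\}$ to minimise $\sum_l\operatorname{dist}(Qu(\cdot,z^l),U_\alpha)^2$.

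The spaces are nested, so $\hat u\in\mathcal M_{r,q}$. The density in step 2 is a mixture of the uniform density and of squared tree networks. It can be sampled one coordinate at a time, with the conditional densities obtained by contraction. We measure cost in real arithmetic, treating singular value decompositions and sampling from univariate polynomial densities as operations of polynomial cost.

The following variant of the bounds in [CM17, HNP21] is proved in Appendix B.

**Lemma 14.** *Each trial in step 2 succeeds with probability at least $\frac12$. If $P_V$ is the orthogonal projection onto $V$, then every $g\in L^2(Y_\alpha)$ satisfies*

$$
\mathbb E\|g-Qg\|^2\le(1+\tfrac1M)\|g-P_Vg\|^2,\qquad\mathbb E\|Qg\|^2\le2\|g\|^2,\qquad\|Qg\|\le2\max_i|g(x^i)| .
$$

*The last bound also holds for complex-valued $g$.*

If the loss in Proposition 4 were compounded along the tree, the final exponent could be exponentially small. This does not happen, because $Q$ acts only on the variables in $\alpha$. It preserves the bound on the $\alpha$-rank and the holomorphy in the remaining variables, however inaccurate the earlier spaces are.

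**Theorem 15.** *Suppose that $\max\{\operatorname{dist}(u,\mathcal M_{r,q}),\operatorname{dist}(u,\mathcal H_\delta)\}<\eta<1$. Let $s\ge2$, $p\in(0,\frac12)$ and $N\ge Cs(r^2\log s+\log\frac Mp)$. With probability at least $1-2p$, the algorithm returns $\hat u\in\mathcal M_{r,q}$ with*

$$
\|u-\hat u\|\le50\,Mp^{-1/2}\,\eta^{c_\delta\theta(\eta,s)} .
$$

*With $R:=\max\{r,q\}$, it uses $O(MR^2(M+\log R)N)$ evaluations. Its expected cost is polynomial in $M$, $R$ and $N$.*

*Proof.* Each of the $M-1$ visited nodes needs at most $mN$ evaluations, and $d\le R^2$. This gives the cost. Put $\omega:=\eta^{c_\delta\theta(\eta,s)}$ and $T:=\sqrt\eta$, and choose $v^*\in\mathcal M_{r,q}$ and $g^*\in\mathcal H_\delta$ within distance $\eta$ of $u$. Operators on $L^2(Y_\alpha)$ act on $L^2(Y)$ through the variables in $\alpha$.

**The error at one node.** Fix an interior node $\alpha$ and condition on all earlier steps. Let $P$ be the orthogonal projection onto $U_\alpha$. Define maps from $Y_{\alpha^c}$ to $V$ by

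$$
h(z):=Qu(\cdot,z),\qquad h_1(z):=Qv^*(\cdot,z),\qquad h_2(z):=Qg^*(\cdot,z).
$$

The map $h_1$ takes values in a subspace $W\subseteq V$ of dimension at most $\min\{r,d\}$. Each function $g^*(x^i,\cdot)$ lies in $\mathcal H_\delta(Y_{\alpha^c};\mathbb R)$. The last bound of Lemma 14 therefore gives $\frac12h_2\in\mathcal H_\delta(Y_{\alpha^c};V)$.

By Lemma 14 and Fubini's theorem, each of $\|h-h_1\|^2$, $\|h-h_2\|^2$ and the empirical quantity $\|h-h_1\|_{\boldsymbol z}^2$ has expectation at most $2\eta^2$. Except with probability $6\sqrt\eta$, we thus have

$$
\max\{\|h-h_1\|,\ \|h-h_2\|,\ \|h-h_1\|_{\boldsymbol z}\}\le\eta^{3/4}. \tag{9}
$$

Now condition on $Q$ as well. As $P'$ ranges over the orthogonal projections in $V$, the functions $z\mapsto|(I-P')h_1(z)|^2$ lie in a linear space of dimension at most $r^2$. This space is spanned by the pairwise products of the coordinates of $h_1$ in $W$. Apply Theorem 3 to the functions $T^{-2}[(I-P')h_1]_T^2$ with $\nu=1/(4s)$. Except with probability $p/M$,

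$$
\|[(I-P)h_1]_T\|\le\sqrt2\,\|(I-P)h_1\|_{\boldsymbol z}+\sqrt{\eta/(4s)}. \tag{10}
$$

Comparing $U_\alpha$ with $W$ in step 4 gives $\|(I-P)h\|_{\boldsymbol z}\le\|h-h_1\|_{\boldsymbol z}$. Hence $\|(I-P)h_1\|_{\boldsymbol z}\le2\|h-h_1\|_{\boldsymbol z}$.

Under (9) and (10), the function $f:=\frac12(I-P)h_2\in\mathcal H_\delta(Y_{\alpha^c};V)$ satisfies (3) with $K=5\ge2\sqrt2+2$. Its domain has dimension at most $M$, so Proposition 4 yields $\|(I-P)h_2\|\le20\omega$. If (9) fails, we still have $\|(I-P)h_2\|\le2$. Writing $\chi_\alpha$ for the indicator of (10), we conclude that

$$
\big(\mathbb E\,\chi_\alpha\|(I-P)Qu\|^2\big)^{1/2}\le20\omega+2(6\sqrt\eta)^{1/2}+\sqrt2\,\eta\le27\omega. \tag{11}
$$

**Summation over the tree.** For a non-root node $\alpha$, let $\bar\chi_\alpha$ be the product of the indicators at all interior nodes of its subtree, and put

$$
\Delta_\alpha:=\big(\mathbb E\,\bar\chi_\alpha\|u-P_{U_\alpha}u\|^2\big)^{1/2}.
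$$

At a leaf, $\Delta_\alpha\le\eta$. At an interior node with children $\beta$ and $\gamma$,

$$
\|u-P_{U_\alpha}u\|\le\|u-Qu\|+\|(I-P_{U_\alpha})Qu\|
$$

and

$$
\|u-P_Vu\|\le\|u-P_{U_\beta}u\|+\|u-P_{U_\gamma}u\| .
$$

The product $\bar\chi_\beta\bar\chi_\gamma$ is determined before $\alpha$ is visited. Lemma 14 and (11) thus give

$$
\Delta_\alpha\le(1+\tfrac1M)^{1/2}(\Delta_\beta+\Delta_\gamma)+27\omega .
$$

At the root, the same estimate holds for $u-\hat u$ without the last term. The tree has $M$ leaves, fewer than $M$ interior nodes and depth less than $M$. If $\bar\chi$ is the product of all indicators, then

$$
\big(\mathbb E\,\bar\chi\|u-\hat u\|^2\big)^{1/2}\le\sqrt e\,(M\eta+27M\omega)\le50M\omega .
$$

Since $\mathbb P[\bar\chi=0]\le p$, Markov's inequality completes the proof. $\square$

The algorithm needs no knowledge of $\delta$ or $\eta$ and commutes with scaling. Consider a family of functions $u\in B\mathcal H_\delta$ whose ranks at accuracy $B\eta$ are polynomial in $M$ and $\log(1/\eta)$. By Theorem 15 with $s=2$ and the degree bound in Example 9, each of them can be approximated to accuracy $\varepsilon$ at a cost polynomial in $M$ and $\log(B/\varepsilon)$.

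## 5 Discussion

The exponential size of the variation function found in [Tru22] does not prevent global approximation from few samples. For holomorphic functions, a sample of size proportional to the pseudo-dimension suffices for any model class. The price is a logarithmic factor in the number of digits that the class must represent, and Theorem 10 shows that adaptive algorithms with exact data pay it too.

The results are strongest when the approximation error decays exponentially in a power of the number of parameters. For slow algebraic decay, bounds with a Monte Carlo term can be better. We have not optimised the constants, and those in Theorem 10 make it an asymptotic statement.

Two questions remain open. The first is the sharp constant in front of $\theta$ as a function of $\delta$. The second is computational. Theorem 5 uses independent points but concerns near-minimisers of a non-convex problem, while Theorem 15 is efficient but chooses its points. We do not know whether one method can have both advantages.

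## A Appendix: Proof of Proposition 4

We need two lemmas. The first is a form of the classical two-constants theorem.

**Lemma 16.** *There is $c=c(\delta)\in(0,\frac14]$ with the following property. Let $\varphi$ be a vector-valued holomorphic function on $\Omega_\delta$ with $|\varphi|\le1$. Suppose that $|\varphi|\le T\in(0,1)$ on a closed set $Z\subseteq[0,1]$ of length at least $1/(1+a)$, where $a>0$. Then $|\varphi|\le T^{c/\log(2+a)}$ on $[0,1]$.*

*Proof.* Let $G$ be the Green function of $\Omega_\delta$, and put $G_0:=\inf_{z,t\in[0,1]}G(z,t)>0$. For $t\in[0,1]$, the domain lies in the disc of radius $2$ about $t$. Hence $G(z,t)\le\log(2/|z-t|)$, and rearrangement gives

$$
U(z):=\frac1{|Z|}\int_ZG(z,t)\,\mathrm dt\le\frac1{|Z|}\int_{-|Z|/2}^{|Z|/2}\log\frac2{|t|}\,\mathrm dt=\log\frac{4e}{|Z|}\le5\log(2+a).
$$

The function $U$ is harmonic on $\Omega_\delta\setminus Z$ and tends to zero at $\partial\Omega_\delta$. Consequently,

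$$
\psi:=\log|\varphi|+\frac{\log(1/T)}{5\log(2+a)}\,U
$$

is subharmonic on $\Omega_\delta\setminus Z$, with non-positive upper limit at every boundary point. It is also non-positive on $Z$. By the maximum principle, $\psi\le0$ on $\Omega_\delta$. Since $U\ge G_0$ on $[0,1]$, we may take $c:=\min\{G_0/5,\frac14\}$. $\square$

The second is the geometric Kannan–Lovász–Simonovits lemma, stated for the uniform measure.

**Lemma 17** (Lemma A in [NSV03])**.** *Let $A\subseteq Y$ be closed and $\lambda>1$. Let $A_\lambda$ be the set of $x\in A$ such that $|A\cap I|\ge(1-1/\lambda)|I|$ for every segment $I$ with $x\in I\subseteq Y$. Then $\rho(A_\lambda)\le\rho(A)^\lambda$.*

We prove the proposition with $c_\delta:=c/4$. If $\eta^{1/8}>1/(2K)$, both assertions follow from $|f|\le1$. Otherwise, put

$$
T:=\sqrt\eta,\qquad s':=\min\{s,\eta^{-1/4}\}\ge2,\qquad A:=\{|f|\ge T\}.
$$

Dividing (3) by $T$ gives

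$$
\rho(A)^{1/2}\le K\eta^{1/4}+\frac1{2\sqrt s}\le\frac{\eta^{1/8}}2+\frac1{2\sqrt s}\le\frac1{\sqrt{s'}}. \tag{12}
$$

**The uniform bound.** Let $a_1:=M/\log s'$ and fix an interior point $x$ of $Y$. We follow [BG73]. Suppose that $A$ occupies more than the fraction $a_1/(1+a_1)$ of every segment from $x$ to $\partial Y$. The radial weight in polar coordinates about $x$ is non-decreasing, so

$$
\rho(A)>(1+1/a_1)^{-M}\ge e^{-M/a_1}=1/s' .
$$

This contradicts (12). On one such segment, therefore, $|f|\le T$ holds on a closed subset of relative length at least $1/(1+a_1)$. Lemma 16 and continuity give

$$
\sup_Y|f|\le T^{c/\log(2+a_1)}. \tag{13}
$$

Since $2+a_1\le(2+M)^2$, this proves the second assertion.

**The $L^2$-bound.** Let $a_2:=\log(1/T)/\log s'$ and $\lambda:=1+a_2$. By Lemma 17 and (12),

$$
\rho(A_\lambda)\le(s')^{-\lambda}\le T.
$$

If $x\notin A_\lambda$, then either $|f(x)|<T$, or $x$ lies on a segment on which $\{|f|\le T\}$ has relative length at least $1/\lambda$. In both cases $|f(x)|\le T^{c/\log(2+a_2)}$, by Lemma 16 in the second. As $|f|\le1$ on $A_\lambda$ and $c/\log2<\frac12$, we obtain

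$$
\|f\|\le T^{c/\log(2+a_2)}+T^{1/2}\le2\,T^{c/\log(2+a_2)}. \tag{14}
$$

If $s'=s$, then $\min\{a_1,a_2\}\le\min\{M,\log(1/\eta)\}/\log s$. Otherwise $a_2=2$. In either case,

$$
\log(2+\min\{a_1,a_2\})\le2/\theta(\eta,s).
$$

The better of (13) and (14) thus gives $\|f\|\le2\eta^{c\theta(\eta,s)/4}$. $\square$

## B Appendix: Proof of Lemma 14

Write $b=(b_1,\dots,b_d)^\intercal$ for the orthonormal basis of $V$. The weight satisfies $w\le2$ and $w|b|^2=w\mathfrak K_V\le2d$. For a single trial, the Gram matrix

$$
H:=\frac1m\sum_iw(x^i)b(x^i)b(x^i)^\intercal
$$

has mean $I$. The matrix Chernoff inequality [Tro12, Theorem 1.1] gives

$$
\mathbb P[\lambda_{\min}(H)<\tfrac12]\le d\,e^{-m/(16d)}\le\tfrac12 .
$$

Let $g^\perp:=g-P_Vg$. The coefficient vector of $Qg^\perp$ is $H^{-1}\zeta$, where $\zeta:=\frac1m\sum_iw(x^i)g^\perp(x^i)b(x^i)$. For a single trial, the summands are independent and centred. Hence

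$$
\mathbb E|\zeta|^2=\frac1m\int w\,\mathfrak K_V\,(g^\perp)^2\,\mathrm d\rho\le\frac{2d}m\|g^\perp\|^2 .
$$

Conditioning on success at most doubles this expectation and ensures that $H^{-1}$ has norm at most $2$. For the accepted sample, therefore,

$$
\mathbb E\|Qg^\perp\|^2\le\frac{16d}m\|g^\perp\|^2\le\frac1M\|g^\perp\|^2 .
$$

The first two bounds follow from

$$
\|g-Qg\|^2=\|g^\perp\|^2+\|Qg^\perp\|^2\qquad\text{and}\qquad\|Qg\|^2\le2\|P_Vg\|^2+2\|Qg^\perp\|^2 .
$$

Finally, $Q$ is an orthogonal projection for the weighted empirical inner product. For real or complex $g$, this gives

$$
\|Qg\|^2\le\frac2m\sum_iw(x^i)|Qg(x^i)|^2\le\frac2m\sum_iw(x^i)|g(x^i)|^2\le4\max_i|g(x^i)|^2 .\qquad\square
$$
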